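\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\Solve}{\operatorname{Solve}}

\title{A Helmholtz solver that does not store the wave field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Time-domain solvers for the Helmholtz equation are attractive because they store only a few wave fields. On a grid of $n^d$ points their cost is of order $n^d\kappa$, where $\kappa$ is the condition number. We show that nearly the same cost can be attained without storing even one field. Let $H$ be any invertible matrix with a stencil of fixed size on such a grid, $d\ge2$, and let a bound $\kappa$ be known. The matrix and the right-hand side are read-only, and the solution is written to an output stream. For every fixed $\delta>0$, relative accuracy $\epsilon$ is reached in $n^d\kappa\,(\log(\kappa/\epsilon))^{O(1)}$ floating-point operations, with a working memory of $O(n^{d-1+\delta}\log\kappa)$ words of logarithmic length. If $\kappa/\epsilon$ is polynomial in $n$, memory $n^{d-1}(\log n)^{O(1)}$ and cost $n^{d+o(1)}\kappa$ can be had together. No regularity of the medium is required. We also show that the exponent $d-1$ cannot be lowered by a deterministic algorithm that reads the right-hand side $n^{o(1)}$ times, even for a weakly damped Helmholtz equation with constant coefficients.
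\end{abstract}

\maketitle

\section{Introduction}

In large time-harmonic wave problems, memory often decides which method can be used. Consider a discrete Helmholtz equation
\begin{equation}\label{eq:system}
  HU=F
\end{equation}
on a grid with $n$ points in each of $d\ge2$ directions. For $d=3$, nested dissection \cite{George} stores on the order of $n^4$ numbers, and sweeping preconditioners \cite{EY} store a factorization of every slab. Time-domain methods need only a few fields of $n^d$ numbers each, and they make no use of smoothness of the medium. Examples are exact controllability \cite{BGP}, WaveHoltz \cite{AGR} and the time-domain preconditioner of Stolk \cite{Stolk}.

Our starting point is the last of these. Stolk constructs a leapfrog recursion directly from the matrix, in a computational time that need not be the physical one. For real symmetric $H$ he shows that a number of time steps proportional to $1/\gap$ suffices, where $\gap$ is the smallest singular value of $H$. We will scale $H$ so that
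\begin{equation}\label{eq:kappa}
  \|H\|\le1,\qquad \gap\ge 1/\kappa,
\end{equation}
with $\kappa\ge2$ known. Up to a logarithm of the tolerance, the method then takes
\begin{equation}\label{eq:baseline}
  O(n^d\kappa)\ \text{operations}\qquad\text{and}\qquad O(n^d)\ \text{words of memory}.
\end{equation}
The conjugate gradient method for the normal equations has these bounds for every sparse $H$ that satisfies \eqref{eq:kappa}. Since each step updates an entire field, the memory in \eqref{eq:baseline} may seem to be the least one can hope for at this cost.

We recall what is known below this level. Boundary integral methods work with surface unknowns, but they need a piecewise constant medium or a known Green's function. Segmental refinement \cite{BD} avoids storing the finest grid in multigrid, but it relies on elliptic smoothing. General systems can be solved in polylogarithmic space by a method based on \cite{Csanky}, in superpolynomial time. The recent space-efficient solver of Liu, Nguyen and Yang \cite{LNY} uses linear space. Iterative substructuring \cite{TW} keeps its iterates on interfaces, and memory-saving time-domain subdomain solvers have been used in domain decomposition \cite{Rotem}. However, in a nested iteration the inner and outer iteration counts are multiplied. For a general medium the standard estimates give a cost $n^d\kappa^{D+1}$ with $D$ levels of subdomains. We know of no earlier method that combines sublinear memory with the cost in \eqref{eq:baseline} for general coefficients.

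In this paper such a method is constructed. We assume only that $H$ has a stencil of fixed size and satisfies \eqref{eq:kappa}. As usual, working memory does not include the input, which can be read repeatedly but not modified, or the output, which can be written but not read. Let $\lambda=\log_2(\kappa/\epsilon)$. For each integer $D\ge0$, we obtain the solution of \eqref{eq:system} with relative error $\epsilon$ using
\begin{equation}\label{eq:main}
\begin{aligned}
  &n^d\kappa\,\big(C(D+1)\lambda^3\big)^{D+1}&&\text{operations},\\
  &C(D+1)\,n^{d-1+\delta_D}\log\kappa&&\text{words of working memory},
  \qquad \delta_D=\frac1{1+d+\dots+d^D}
\end{aligned}
\end{equation}
(Theorem~\ref{th:grid}). Rounding errors are accounted for, and a word has $O((D+1)\lambda+\log n)$ bits. In three dimensions the choices $D=1,2,3$ lower the memory exponent from $3$ to
\[
  9/4,\qquad 27/13,\qquad 81/40,
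\]
while the cost grows only by logarithmic factors. If $\kappa/\epsilon\le n^{O(1)}$, one can take $D$ of order $\log\log n$. This gives
\begin{equation}\label{eq:endpoint}
  n^d\kappa\,e^{O((\log\log n)^2)}\ \text{operations}
  \qquad\text{and}\qquad
  O(n^{d-1}\log n\,\log\log n)\ \text{words}.
\end{equation}
Up to logarithms, this is the memory of one cross-section of the grid.

The algorithm behind \eqref{eq:endpoint} reads each entry of $F$ only $O(\log n)$ times. We prove that a deterministic algorithm that reads each entry $k\ge1$ times on average needs at least $cn^{d-1}/k$ bits, already for a constant medium with $\kappa=O(n)$ (Theorem~\ref{th:lower}). Among algorithms with $k=n^{o(1)}$, the optimal memory exponent is therefore exactly $d-1$.

The construction has three steps. First, we pass to the normal equations and divide the grid recursively into boxes. Only values on interfaces are kept, and the field inside a box is recomputed when it is needed.

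Secondly, we introduce a hierarchy of artificially damped problems. At damping level $j$ the gap is at least $2^j/\kappa$, so a box can be solved in about $\kappa/2^j$ steps. We precondition the interface system at level $j$ by \emph{two} applications of the preconditioner at level $j+1$. Level $j$ is then visited $2^j$ times, and by the $1/\gap$ law every level costs the same. Long computations are rare and frequent ones are short. This removes the product of the inner and outer iteration counts.

Thirdly, the boxes are solved by the same procedure. Their right-hand sides are evaluated on demand, and their solutions are used entry by entry and then discarded.

Several ingredients come from elsewhere. Preconditioning by added damping is familiar from the shifted Laplacian \cite{EVO}, and chains of geometrically increasing shifts appear in \cite{KLMMS}. The polynomial recursion is that of the algebraic multilevel iteration of Axelsson and Vassilevski \cite{AV}, with damping levels in place of grid levels. Storing only separators is the basis of space-efficient algorithms for reachability in planar graphs \cite{INPVW,AKNW}, and \cite{AKNW} also uses a schedule in which long subcomputations are rare. The lower bound follows the method of Borodin and Cook \cite{BC}.

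Section~\ref{sec:method} describes the algorithm, and section~\ref{sec:examples} works out the bounds for some discrete Helmholtz equations. The upper bounds are proved in section~\ref{sec:analysis} and the lower bound in section~\ref{sec:lower}. The main text ends with some remarks, and an appendix contains an estimate for a lattice Green's function.

\section{Method}\label{sec:method}

The algorithm is formulated for an $N\times N$ Hermitian matrix $M$ with
\begin{equation}\label{eq:M}
  \kappa^{-2}I\le M\le I,\qquad \kappa=2^J,\quad J\ge1,
\end{equation}
whose sparsity pattern is symmetric, contains the diagonal, and has at most $\Delta$ entries per row. For \eqref{eq:system} we take $M=H^*H$ and round $\kappa$ up to a power of two. Norms are Euclidean unless indicated otherwise, and $M_{XY}$ is the submatrix with rows $X$ and columns $Y$.

We use the standard model of binary floating-point arithmetic with unit roundoff $\uu$, in which overflow and underflow are ignored. A word holds one floating-point number or one index. We assume that a row of $M$ can be obtained in $O(1)$ operations, with absolute errors $O(\uu)$ in its entries.

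\subsection{Dissections}

\begin{definition}
A \emph{dissection} of $M$ is a rooted tree, together with a partition of the indices into possibly empty sets $\Sigma_v$, one for each node $v$. Let $V_v$ be the union of these sets over the subtree with root $v$. We require that $V_v\neq\emptyset$, and that the sparsity pattern does not connect $V_c$ to $V_{c'}$ if $c,c'$ are different children of one node. The \emph{depth} $D$ is the largest distance from the root to a leaf, and the \emph{width} is $W=\max_v|\Sigma_v|$.
\end{definition}

A dissection is either part of the read-only input or given by a formula. We assume that the children of $v$ and the elements of $\Sigma_v$ can be listed in $O(|V_v|)$ operations. We also assume that $O(1)$ operations suffice to test whether an index is in $\Sigma_v$, and to find its address in an array of length $O(W)$. An upper bound for the width may be used in place of $W$ throughout.

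\begin{definition}
A \emph{grid matrix} has $\nu$ unknowns at each point of $\{0,\dots,n-1\}^d$, and couples two points only if each of their coordinates differs by at most $\rho$ modulo $n$. The integers $d\ge2$, $\nu\ge1$ and $\rho\ge1$ are fixed, and $N=\nu n^d$.
\end{definition}

Non-periodic problems are included, and points outside a physical domain can be given rows of the identity matrix.

\begin{proposition}\label{prop:dissection}
If $H$ is a grid matrix and $D\ge0$, then $H^*H$ has a dissection of depth at most $D$ and width at most $Cn^{d-1+\delta_D}$, given by a formula. The constant depends only on $d,\nu,\rho$.
\end{proposition}

\begin{proof}
For $0\le t\le D+1$ let $\ell_t$ be the least power of two with $\ell_t\ge n^{a_t}$, where
\[
  a_t=1-\frac{d^t-1}{d^{D+1}-1}.
\]
Then $a_0=1$, $a_{D+1}=0$ and $da_t-a_{t+1}=d-1+\delta_D$. Put $\Gamma_0=\emptyset$. For $t\ge1$ let $\Gamma_t$ consist of the grid points $x$ for which $(x_a\bmod\ell_t)<2\rho$ for some coordinate $a$. These sets increase with $t$, and $\Gamma_{D+1}$ is the whole grid.

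The nodes at depth $t\le D$ are the dyadic cubes of side $\ell_t$ that contain a grid point outside $\Gamma_t$, ordered by inclusion. The set $V_v$ consists of the unknowns at those points, and $\Sigma_v$ is the part of $V_v$ in $\Gamma_{t+1}$. Consider two points outside $\Gamma_t$ in different cubes of depth $t$. In some coordinate they are separated, in both directions around the circle, by $2\rho$ consecutive planes of $\Gamma_t$. So they are not coupled by $H^*H$, whose stencil has radius $2\rho$. Furthermore
\[
  |\Sigma_v|\le 2\rho\nu d\,\ell_t^d/\ell_{t+1}\le Cn^{d-1+\delta_D}.
\]
Each $V_v$ is a box, and $\Sigma_v$ is a union of $d$ families of parallel slabs. A point is stored in a rectangular array for the first family that contains it. This gives the required access.
\end{proof}

\subsection{A hierarchy of damped interface systems}

For $0\le j\le J$ set
\[
  M^{(j)}=M+(4^j-1)\kappa^{-2}I .
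\]
We call $j$ the damping level. The name comes from the case of Hermitian $H$, where $H^*H+\eta^2=(H+i\eta)^*(H+i\eta)$.

Fix a node $v$. Write $V=V_v$, $\Sigma=\Sigma_v$ and $\Omega=V\setminus\Sigma$. The interface matrices of $v$ are the Schur complements
\begin{equation}\label{eq:schur}
  S_j=M^{(j)}_{\Sigma\Sigma}-M_{\Sigma\Omega}\big(M^{(j)}_{\Omega\Omega}\big)^{-1}M_{\Omega\Sigma}.
\end{equation}
The matrix $M^{(j)}_{\Omega\Omega}$ is block diagonal, with one block for each child of $v$. At a leaf the second term is absent.

\begin{definition}
Let $\alpha_j=1/(4(J-j+1))$. The \emph{interface preconditioners} are $Q_J=\frac12I$ and
\begin{equation}\label{eq:Q}
  Q_j=\frac4{1+\alpha_j}\,Q_{j+1}-\frac4{(1+\alpha_j)^2}\,Q_{j+1}S_jQ_{j+1},\qquad 0\le j<J .
\end{equation}
\end{definition}

Neither $S_j$ nor $Q_j$ is formed. To apply $Q_j$ to $r$, one computes
\begin{equation}\label{eq:applyQ}
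  y=Q_{j+1}r,\qquad t=S_jy,\qquad y'=Q_{j+1}t,
\end{equation}
and takes the linear combination of $y$ and $y'$ in \eqref{eq:Q}.

\subsection{The solver}

The procedure $\Solve(v,j,g)$ approximates $(M^{(j)}_{VV})^{-1}g$. The vector $g$ is passed as a \emph{rule} that returns the floating-point number $g_p$ when given an index $p\in V$. The result is \emph{emitted} as a sequence of pairs $(p,x_p)$, one for each $p\in V$.

The basic operation on a stored vector $t$ on $\Sigma$ is
\begin{equation}\label{eq:update}
  t\leftarrow t-M_{\Sigma\Omega}\big(M^{(i)}_{\Omega\Omega}\big)^{-1}b,
\end{equation}
where $b$ is given by a rule. To carry it out, run $\Solve(c,i,b)$ for the children $c$, one after another. When a pair $(p,y_p)$ is emitted, subtract $M_{qp}y_p$ from $t_q$ for the at most $\Delta$ neighbors $q\in\Sigma$ of $p$, and discard the pair.

A product $S_iz$ is computed by setting $t=M^{(i)}_{\Sigma\Sigma}z$ and applying \eqref{eq:update} with the rule $b_p=\sum_{q\in\Sigma}M_{pq}z_q$. The complete procedure is in Table~\ref{tab:solve}. The number of iterations in it is
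\begin{equation}\label{eq:m}
  m=\lceil (J+2)\ln(1/\uu)\rceil .
\end{equation}

\begin{table}[ht]
\fbox{\begin{minipage}{0.9\textwidth}
$\Solve(v,j,g)$
\begin{enumerate}
\item[1.] Store $r=g_\Sigma$. Update $r$ by \eqref{eq:update}, with $i=j$ and $b=g_\Omega$.
\item[2.] Set $x=0$ on $\Sigma$. Repeat $m$ times: $x\leftarrow x+Q_j(r-S_jx)$.
\item[3.] Emit the entries of $x$. For each child $c$, run $\Solve(c,j,b)$ with the rule $b_p=g_p-\sum_{q\in\Sigma}M_{pq}x_q$, and pass on what it emits.
\end{enumerate}
\end{minipage}}
\medskip
\caption{The solver. A call stores vectors on $\Sigma=\Sigma_v$ only. The system $Mx=g$ is solved by the call at the root with $j=0$.}\label{tab:solve}
\end{table}

\section{Examples}\label{sec:examples}

The bounds \eqref{eq:main} and \eqref{eq:endpoint} depend on the medium only through $\kappa$. They need no symmetry and no sign of $\Im H=(H-H^*)/2i$. So they also apply to perfectly matched layers, and to the Maxwell and elastic equations on regular grids. In this section we estimate $\kappa$ in three situations. The tolerance is taken to be an inverse power of $n$.

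\subsection{Rough media with weak attenuation}

Let $L$ be $h^2$ times the standard discretization of minus the Laplacian with grid spacing $h$, and let
\[
  H=L-(hk(x))^2\big(1-i\,a(x)\big).
\]
Suppose that $hk(x)$ lies between two positive constants, and that $c/n\le a(x)\le C$. The lower bound corresponds to attenuation by a fixed factor across the whole domain. Otherwise $k$ and $a$ may vary arbitrarily from point to point.

Then $\|H\|\le C$ and $\Im H\ge c/n$, with new constants, so that $\kappa=O(n)$ after scaling. In three dimensions the cost is $n^{4+o(1)}$ and the working memory is $n^{2+o(1)}$. The same holds if $\Re H$ is replaced by any bounded Hermitian grid matrix, such as the optimized 27 point scheme used in \cite{Stolk}.

\subsection{Resonant media}

If damping is present only in a boundary layer, or not at all, the gap can be arbitrarily small. This happens only at few frequencies. The following is a finite-dimensional form of known weak-type resolvent estimates, cf.\ \cite{AENSS}; see \cite{LSW} for related results in scattering theory.

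\begin{proposition}
Let $H_0$ be an $N\times N$ matrix with $\Im H_0\ge0$, and let $s>0$. The set of $\mu\in\RR$ for which $\gap(H_0-\mu)<s$ has measure at most $40Ns$.
\end{proposition}

\begin{proof}
Take points $\mu_1<\dots<\mu_l$ in this set, at mutual distances at least $4s$, and unit vectors $w_j$ with $\|(H_0-\mu_j)w_j\|<s$. Let $B=\Im H_0$. Then $\langle Bw_j,w_j\rangle<s$, and hence $|\langle Bw_j,w_k\rangle|<s$. The identity
\[
  (\mu_j-\mu_k)\langle w_j,w_k\rangle
  =2i\langle Bw_j,w_k\rangle-\langle(H_0-\mu_j)w_j,w_k\rangle+\langle w_j,(H_0-\mu_k)w_k\rangle
\]
gives $|\langle w_j,w_k\rangle|\le1/|j-k|$ for $j\ne k$. The Gram matrix thus has trace $l$, squared Frobenius norm at most $5l$ and rank at most $N$. It follows that $l^2\le5lN$. For a maximal family of points, the intervals of radius $4s$ around them cover the set.
\end{proof}

For example, take $H_0=cLc+iB$, where $c$ is the diagonal matrix of wave speeds, $B\ge0$ is a fixed diagonal damping matrix, and both are bounded. Let $\mu=(\omega h)^2$ range over a bounded interval, and fix $\beta>0$. Outside a set of $\mu$ of measure $\beta$ we have $\kappa=O(N/\beta)$, whatever trapping occurs. For $d=3$ the cost is then $n^{6+o(1)}$ and the memory is $n^{2+o(1)}$. Up to factors $n^{o(1)}$, this is the cost of classical nested dissection with the square root of its memory.

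\subsection{Fine grids}

With many points per wavelength, a leapfrog method needs fewer than $\|H\|/\gap$ steps, because its time step is of order $\|H\|^{-1/2}$. This gain can be kept if the stiffness matrix has a local factorization. Let $H=G^*G-\omega^2+i\omega B$, where $G$ and $B=B^*$ have stencils of fixed size. For instance, $G$ can be a discrete gradient. Consider the grid matrix
\[
  \mathcal H=\begin{bmatrix}-\omega+iB&G^*\\G&-\omega\end{bmatrix},\qquad
  \mathcal H^{-1}=\begin{bmatrix}\omega H^{-1}&H^{-1}G^*\\GH^{-1}&\omega^{-1}(GH^{-1}G^*-I)\end{bmatrix}.
\]
Put $\tau=\omega/\gap(H)+1/\omega$. The identity $\|Gw\|^2=\Re\langle Hw,w\rangle+\omega^2\|w\|^2$, which also holds for $H^*$, bounds the off-diagonal blocks of $\mathcal H^{-1}$ by $\tau$. For $w=H^{-1}G^*f$ it gives $\|Gw\|\le\|f\|+\omega\|w\|$, so the last block is bounded by $3\tau$. We can therefore apply the solver to $\mathcal H$ with
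\[
  \kappa=O\big((\|G\|+\|B\|+\omega)\,\tau\big).
\]
If $\|B\|$ and $\omega$ are $O(\|G\|)$, this is the number of leapfrog steps in a simulation of duration $\tau$. The error is now relative to the pair $(U,\omega^{-1}GU)$, that is, in the energy norm.

\section{Analysis}\label{sec:analysis}

We treat the quality of the preconditioner, the cost and the accuracy in turn. In the three lemmas and Theorem~\ref{th:general}, constants depend only on $\Delta$ and on the constants in the access assumptions of section~\ref{sec:method}.

\subsection{Spectral bounds}

\begin{lemma}\label{lem:spectral}
At every node,
\begin{equation}\label{eq:Sbounds}
  \kappa^{-2}I\le S_j\le2I,\qquad S_j\le S_{j+1}\le4S_j\quad(j<J),\qquad S_J\ge I,
\end{equation}
and
\begin{equation}\label{eq:Qbounds}
  \frac1{J-j+2}\,S_j^{-1}\le Q_j\le S_j^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:M} we have $4^j\kappa^{-2}I\le M^{(j)}\le2I$, and hence
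\[
  0\le M^{(j+1)}-M^{(j)}=3\cdot4^j\kappa^{-2}I\le3M^{(j)}.
\]
The number $\langle S_jz,z\rangle$ is the minimum of $\langle M^{(j)}w,w\rangle$ over the vectors $w$ supported in $V$ with $w_\Sigma=z$. This gives \eqref{eq:Sbounds}, and with it \eqref{eq:Qbounds} for $j=J$.

Suppose that \eqref{eq:Qbounds} holds for $j+1$. Since $\frac14S_j^{-1}\le S_{j+1}^{-1}\le S_j^{-1}$, the Hermitian matrix $X=S_j^{1/2}Q_{j+1}S_j^{1/2}$ has its spectrum in $[\alpha,1]$, where $\alpha=\alpha_j$. By \eqref{eq:Q},
\[
  S_j^{1/2}Q_jS_j^{1/2}=\frac{4X(1+\alpha-X)}{(1+\alpha)^2}.
\]
The spectrum of this matrix lies in $[4\alpha/(1+\alpha)^2,1]$. Finally,
\[
  \frac{(1+\alpha)^2}{4\alpha}=\frac1{4\alpha}+\frac12+\frac\alpha4\le J-j+2.\qedhere
\]
\end{proof}

\subsection{Cost and memory}

\begin{lemma}\label{lem:cost}
Suppose that the rule for $g$ takes $O(1)$ operations. The call at the root with $j=0$ takes at most $(CmJ)^{D+1}N\kappa$ operations and $C(D+1)JW$ words. It evaluates each entry of $g$ at most $2^D$ times.
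\end{lemma}

\begin{proof}
Every rule that occurs is a chain of at most $D+1$ rules of cost $O(1)$. An emitted pair is passed on at most $D$ times and is then used in $O(1)$ operations. We therefore count in units of $C(D+1)$ operations. We charge one unit to a call for each entry on its own set $\Sigma$ that it evaluates or emits.

Let $T(v,j)$ be the number of units for $\Solve(v,j,\cdot)$, including recursive calls. By \eqref{eq:applyQ}, one application of $Q_j$ involves $2^{i-j}$ products with $S_i$ for each $j\le i<J$, and $O(2^{J-j})$ other operations on vectors on $\Sigma$. So steps 1--3 together call each child at most $4m2^{i-j}$ times at level $i$, for $j\le i\le J$. Thus
\[
  T(v,j)\le Cm2^{J-j}|V_v|+\sum_{c}\sum_{i=j}^J4m\,2^{i-j}\,T(c,i),
\]
where $c$ runs over the children of $v$. Let $A=m(C+4(J+1))$, and let $h$ be the height of $v$, which is zero at a leaf. Since $\sum_c|V_c|\le|V_v|$ and $2^{i-j}2^{J-i}=2^{J-j}$, induction on $h$ gives
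\[
  T(v,j)\le A^{h+1}2^{J-j}|V_v|.
\]
The operation count follows, because $D+1\le2^{D+1}$.

At any time the active calls lie on one path from the root. Each stores $O(1)$ vectors on its set $\Sigma$, and $O(1)$ counters and pointers, for each damping level. This gives the memory bound.

The rules used in step 2 do not refer to $g$. A node at depth $t$ is therefore called $2^t$ times with a rule that refers to the original right-hand side. Each such call evaluates its rule once on $\Sigma$. Since the sets $\Sigma_v$ partition the indices, the last claim follows.
\end{proof}

\subsection{Accuracy}

We say that a node $v$ has \emph{accuracy} $\theta$ if, for all $j$ and $g$, the emitted vector differs from $(M^{(j)}_{VV})^{-1}g$ by at most $\theta\|g\|$. Here $g$ is the vector that the rule actually returns. Errors made inside a rule are accounted for in the call that created it.

\begin{lemma}\label{lem:error}
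There is a constant $C_0\ge1$ with the following property. Suppose that $\uu\le\theta$ and $C_0\kappa^{16}\theta\le1$. If all children of $v$, if there are any, have accuracy $\theta$, then $v$ has accuracy $C_0\kappa^{16}\theta$.
\end{lemma}

\begin{proof}
A tilde denotes a computed quantity. All smallness conditions below hold if $C_0$ is large enough. If $M'$ is a submatrix of some $M^{(i)}$, then $b-M'z$ is computed with an error at most $C\uu(\|b\|+\|z\|)$, in any order of summation. This is because each row and column has at most $\Delta$ entries, all of modulus at most $2$. Also, summing squares over the children shows that together they apply $(M^{(i)}_{\Omega\Omega})^{-1}$ to a vector $b$ with an error at most $\theta\|b\|$.

\emph{Products with $S_i$.} The rule for $M_{\Omega\Sigma}z$ has an error at most $C\uu\|z\|$. The vector emitted by the children then has an error at most $C\kappa^2\theta\|z\|$ and a norm at most $C\kappa^2\|z\|$. So $S_iz$ is computed with an error at most $C\kappa^2\theta\|z\|$.

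To follow these errors through \eqref{eq:applyQ}, we use the norms
\[
  |z|_i=\|S_i^{1/2}z\|,\qquad |r|_i^*=\|S_i^{-1/2}r\|.
\]
By \eqref{eq:Sbounds},
\[
  \kappa^{-1}\|z\|\le|z|_i\le\sqrt2\|z\|,\qquad
  \|r\|/\sqrt2\le|r|_i^*\le\kappa\|r\|.
\]
Put $\vartheta=C_1\kappa^4\theta$ with $C_1$ large. Then the error in a product $S_iz$ is at most $\vartheta|z|_i$ in the norm $|\cdot|_i^*$. In either norm, the rounding error in a linear combination of two vectors, with coefficients of modulus at most $4$, is at most $\vartheta$ times the sum of their norms.

\emph{The preconditioner.} We find numbers $e_i$ such that the computed value of $Q_ir$ has an error at most $e_i|r|_i^*$ in the norm $|\cdot|_i$. Halving is exact, so $e_J=0$.

Let $e=e_{i+1}\le1$ and $\vartheta\le1$. By Lemma~\ref{lem:spectral},
\[
  |z|_i\le|z|_{i+1},\qquad |Q_{i+1}r|_{i+1}\le|r|^*_{i+1}\le|r|_i^* .
\]
So, as a map from $|\cdot|_i^*$ to $|\cdot|_i$, the matrix $Q_{i+1}$ has norm at most $1$ and is applied with an error at most $e$. If $|r|_i^*=1$, the vectors $y=Q_{i+1}r$, $t=S_iy$ and $y'=Q_{i+1}t$ satisfy
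\[
\begin{aligned}
  |\tilde y-y|_i&\le e,&|\tilde y|_i&\le2,\\
  |\tilde t-t|_i^*&\le e+2\vartheta,&|\tilde t|_i^*&\le4,\\
  |\tilde y'-y'|_i&\le5e+2\vartheta,\qquad&|\tilde y'|_i&\le8 .
\end{aligned}
\]
Including the final linear combination, we can take $e_i=24e_{i+1}+18\vartheta$. Then $e_i+\vartheta\le24(e_{i+1}+\vartheta)$, and hence
\[
  e_i\le24^J\vartheta\le\kappa^5\vartheta\le1\qquad\text{for all }i .
\]

\emph{The iteration.} Let $\tilde r$ be the result of step 1, and let $d_k$ be the distance in $|\cdot|_j$ from the $k$th computed iterate to $S_j^{-1}\tilde r$. Then $d_0=|\tilde r|_j^*$. By \eqref{eq:Qbounds}, an exact step multiplies this distance by at most $1-1/(J+2)$. As long as $d_k\le2d_0$, all vectors in the step are bounded by $Cd_0$ in their respective norms, and so
\[
  d_{k+1}\le\Big(1-\frac1{J+2}\Big)d_k+C\kappa^5\vartheta\,d_0 .
\]
Since $J+2\le2\kappa$, we may assume that $C(J+2)\kappa^5\vartheta\le1$. Then $d_k\le2d_0$ for all $k$, and \eqref{eq:m} gives
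\[
  d_m\le\big(\uu+C(J+2)\kappa^5\vartheta\big)d_0\le C\kappa^{10}\theta\,d_0 .
\]
In the Euclidean norm, the result $\tilde x_\Sigma$ of step 2 thus satisfies
\begin{equation}\label{eq:step2}
  \|\tilde x_\Sigma-S_j^{-1}\tilde r\|\le C\kappa^{12}\theta\|\tilde r\| .
\end{equation}

\emph{Steps 1 and 3.} Let $x=(M^{(j)}_{VV})^{-1}g$. By block elimination,
\[
  S_jx_\Sigma=r:=g_\Sigma-M_{\Sigma\Omega}\big(M^{(j)}_{\Omega\Omega}\big)^{-1}g_\Omega,\qquad
  M^{(j)}_{\Omega\Omega}x_\Omega=b:=g_\Omega-M_{\Omega\Sigma}x_\Sigma .
\]
As for the products, $\|\tilde r-r\|\le C\kappa^2\theta\|g\|$ and $\|\tilde r\|\le C\kappa^2\|g\|$. With \eqref{eq:step2} this yields $\|\tilde x_\Sigma-x_\Sigma\|\le C\kappa^{14}\theta\|g\|$. Since $\|x\|\le\kappa^2\|g\|$, the rule in step 3 satisfies $\|\tilde b-b\|\le C\kappa^{14}\theta\|g\|$ and $\|\tilde b\|\le C\kappa^2\|g\|$. Therefore
\[
  \|\tilde x_\Omega-x_\Omega\|\le\kappa^2\|\tilde b-b\|+\theta\|\tilde b\|\le C\kappa^{16}\theta\|g\|.\qedhere
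\]
\end{proof}

\subsection{Main results}

As before, $0<\epsilon\le\frac12$ and $\lambda=\log_2(\kappa/\epsilon)$.

\begin{theorem}\label{th:general}
Let $M$ satisfy \eqref{eq:M}, have at most $\Delta$ entries per row, and have a dissection of depth $D$ and width $W$, with access as in section~\ref{sec:method}. Let each entry of $g$ be available in $O(1)$ operations. For a suitable $\uu$ with $\log(1/\uu)=O((D+1)\lambda)$, the algorithm of Table~\ref{tab:solve} emits a vector $\tilde x$ with
\[
  \|\tilde x-M^{-1}g\|\le\epsilon\|g\|\le\epsilon\|M^{-1}g\| .
\]
It takes at most $N\kappa\,(C(D+1)\lambda^3)^{D+1}$ operations and $C(D+1)W\log\kappa$ words of working memory.
\end{theorem}

\begin{proof}
Let $\uu$ be the largest power of two not exceeding $\epsilon(C_0\kappa^{16})^{-D-1}$. By Lemma~\ref{lem:error} and induction, a node of height $h$ has accuracy $(C_0\kappa^{16})^{h+1}\uu$. So the root has accuracy $\epsilon$. Since $J\le\lambda$ and $m\le C(D+1)\lambda^2$, the remaining claims follow from Lemma~\ref{lem:cost}.
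\end{proof}

\begin{theorem}\label{th:grid}
Let $H$ be a grid matrix that satisfies \eqref{eq:kappa}, and let each entry of $H$ and $F$ be available in $O(1)$ operations. For every $D\ge0$ there is a deterministic algorithm that emits a vector $\tilde U$ with
\[
  \|\tilde U-H^{-1}F\|\le\epsilon\|H^{-1}F\|
\]
within the bounds \eqref{eq:main}, with $C$ depending only on $d,\nu,\rho$ and the access constants. It uses words of $O((D+1)\lambda+\log n)$ bits and reads each entry of $F$ at most $C2^D$ times.

If $\kappa/\epsilon\le n^{O(1)}$, the choice $D=\lceil\log_d\log_2n\rceil$ gives the bounds \eqref{eq:endpoint}, with $O(\log n)$ reads of each entry of $F$.
\end{theorem}

\begin{proof}
A row of $M=H^*H$ can be computed in $O(1)$ operations with errors $O(\uu)$. Let $g$ be the rule that evaluates $H^*F$ in floating-point arithmetic, so that $\|g-H^*F\|\le C\uu\|F\|$. Apply Theorem~\ref{th:general} with the dissection of Proposition~\ref{prop:dissection} and the tolerance $\epsilon/C'$. Then $\uu\le\epsilon\kappa^{-16}/C'$, and for a large constant $C'$
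\[
  \|\tilde U-H^{-1}F\|\le\frac{\epsilon}{C'}\|g\|+C\kappa^2\uu\|F\|\le\epsilon\|F\|\le\epsilon\|H^{-1}F\| .
\]
Each entry of $F$ enters $O(1)$ entries of $g$, so Lemma~\ref{lem:cost} bounds the number of reads. For the last statement, note that $\delta_D\le d^{-D}\le1/\log_2n$, so that $n^{\delta_D}\le2$. Also $2^D\le2\log_2n$ and $\lambda=O(\log n)$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{th:general} is not restricted to waves or to regular grids. The condition number of $M$ is at most $\kappa^2$, so $N\kappa$ is the usual bound for the conjugate gradient method. At fixed depth, this bound is attained up to logarithms for every sparse positive definite system with a given dissection, and the memory is governed by the width.

The recursion \eqref{eq:Q} is closely related to time stepping. For $\alpha=0$ the map in the proof of Lemma~\ref{lem:spectral} is $X\mapsto4X(1-X)$. In the variable $Y=1-2X$ it reads $Y\mapsto2Y^2-1$. This is the Chebyshev identity that doubles the number of leapfrog steps. In our method each doubling of the computational time is accompanied by a halving of the guaranteed gap.

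The factor two in \eqref{eq:applyQ} is critical. With three calls to the next level, the count in Lemma~\ref{lem:cost} would involve $\kappa^{\log_23}$. With a single call and no polynomial acceleration, the condition number could grow by a factor four per level. With two calls, the bound for it increases by only one per level.

\section{A lower bound for the memory}\label{sec:lower}

Let $L$ be the periodic discrete Laplacian on the grid, with symbol
\[
  p(\xi)=\sum_{a=1}^d(2-2\cos\xi_a).
\]
Fix $0<E<2$, let $N=n^d$, and consider
\begin{equation}\label{eq:model}
  H=L-E+i/n .
\end{equation}
Here $E=(kh)^2$, so six points per wavelength are included. After scaling, $H$ satisfies \eqref{eq:kappa} with $\kappa=(4d+1)n$.

By an \emph{algorithm with $b$ bits} we mean a deterministic machine with at most $2^b$ configurations. In each configuration it can halt, write a pair $(x,\tilde U_x)$, read one entry of $F$, or do none of these. Its next configuration is a measurable function of the present one and of the value read, if any. The machine may depend arbitrarily on $H$. It may be nonlinear, and it may choose the order of its reads and writes adaptively.

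\begin{theorem}\label{th:lower}
There are $c,\epsilon_0,n_0>0$, depending only on $d\ge2$ and $E$, such that the following holds for $n\ge n_0$ and $H$ as in \eqref{eq:model}. Let $F$ have independent real standard normal entries, and let $U=H^{-1}F$. Suppose that an algorithm with $b\ge1$ bits makes at most $R$ reads. Suppose also that, with probability at least $\frac12$, it writes every entry exactly once and $\|\tilde U-U\|\le\epsilon_0\|U\|$. Then
\[
  b\,(1+R/N)\ge c\,n^{d-1}.
\]
\end{theorem}

Let $K=-\Im H^{-1}$. This is a real symmetric matrix with $\|K\|\le n$, and $\Im U=-KF$ for real $F$. We need the fact that no row of $K$ is concentrated on a small part of the grid. The proof is in appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
There are $\gamma,c_1,C_2>0$ such that, for large $n$, we have $\|H^{-1}\|_{\rm Fro}^2\le C_2nN$ and
\[
  \sum_{y\in Y}K_{xy}^2\ge c_1n
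\]
for all $x$ and all sets $Y$ of at least $(1-\gamma)N$ grid points.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Start the machine in an arbitrary configuration $\sigma$, and stop it just before it would make read number $\lfloor\gamma N\rfloor+1$. We call this a stage. Let $X$ be the set of indices written in the stage, and $Y$ the set of indices not read in it. Put
\[
  e_\sigma=\sum_{x\in X}|\Im(\tilde U_x-U_x)|^2,\qquad
  Z_\sigma=\frac{\frac12c_1n|X|-e_\sigma}{2n^2},
\]
where the first value is used if an index is written more than once.

Condition on the values read in the stage. This fixes $X$, $Y$ and the values written, while $F_Y$ remains standard normal. Then $e_\sigma=\|K_{XY}F_Y-w\|^2$ for a fixed vector $w$. Let $s_l\le n$ be the singular values of $K_{XY}$. A Gaussian integration, the inequality $\ln(1+t)\ge t/2$ on $[0,1]$, and Lemma~\ref{lem:kernel} bound the conditional expectation of $\exp(-e_\sigma/(2n^2))$ by
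\[
  \prod_l\Big(1+\frac{s_l^2}{n^2}\Big)^{-1/2}
  \le\exp\Big(-\frac{\|K_{XY}\|_{\rm Fro}^2}{4n^2}\Big)
  \le\exp\Big(-\frac{c_1n|X|}{4n^2}\Big).
\]
Hence $\mathbb E\exp(Z_\sigma)\le1$. By Markov's inequality and a union bound, with probability at least $\frac78$ we have $Z_\sigma\le(b+3)\ln2$ for every $\sigma$. Also $\|U\|^2\le8C_2nN$ with probability at least $\frac78$. So there is an $F$ for which both statements hold and the algorithm succeeds.

The run on this $F$ splits into at most $1+R/\lfloor\gamma N\rfloor$ stages, whose sets $X$ partition the grid. Summing the bound on $Z_\sigma$ over these stages gives
\[
  \tfrac12c_1nN-8C_2\epsilon_0^2\,nN
  \le2n^2(b+3)\ln2\,\Big(1+\frac{R}{\lfloor\gamma N\rfloor}\Big).
\]
The theorem follows by choosing $\epsilon_0^2=c_1/(32C_2)$.
\end{proof}

For this problem, Theorem~\ref{th:grid} gives $b=n^{d-1}(\log n)^{O(1)}$ and $R=O(N\log n)$. The inequality in Theorem~\ref{th:lower} is thus attained up to logarithmic factors, by an algorithm that works for every medium with polynomially bounded $\kappa$.

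\section{Concluding remarks}

We have shown that a discrete time-harmonic wave problem can be solved at nearly the cost of time stepping, with a working memory close to that of a cross-section of the domain. The medium must still be accessible. The gain is therefore largest when the coefficients are generated from a geometric description, stored in compressed form, or shared by solves for many sources.

The field often need not be kept at all. Receiver values can be picked from the output stream. The order of the output depends only on the dissection, so a forward and an adjoint solve can be run side by side. The pointwise products of the two fields, which are used in waveform inversion, can then be emitted with the same order of working memory.

The results are asymptotic, and no numerical experiments were done. The logarithmic factors and the word length were not optimized, and as they stand they are large. It remains to be seen at which problem size a version with $D=1$ becomes useful. The cost is also proportional to $\kappa$. For extremely ill-conditioned systems there are faster methods when memory is not restricted, see for example \cite{Kelner}.

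Two theoretical questions are left open. The first is whether the overheads in cost and in memory can be made polylogarithmic simultaneously. The second is whether memory $n^{d-1-\eta}$, for some $\eta>0$, is possible in polynomial time if $F$ may be read polynomially often. Theorem~\ref{th:lower} does not exclude this.

\begin{thebibliography}{99}

\bibitem{AENSS} M.~Aizenman, A.~Elgart, S.~Naboko, J.~H. Schenker and G.~Stolz. Moment analysis for localization in random Schr\"odinger operators. \emph{Invent. Math.} 163, 2006.

\bibitem{AGR} D.~Appel\"o, F.~Garcia and O.~Runborg. WaveHoltz: iterative solution of the Helmholtz equation via the wave equation. \emph{SIAM J. Sci. Comput.} 42, 2020.

\bibitem{AKNW} T.~Asano, D.~Kirkpatrick, K.~Nakagawa and O.~Watanabe. $\widetilde O(\sqrt n)$-space and polynomial-time algorithm for planar directed graph reachability. In \emph{Proc. MFCS}, 2014.

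\bibitem{AV} O.~Axelsson and P.~S. Vassilevski. Algebraic multilevel preconditioning methods I. \emph{Numer. Math.} 56, 1989.

\bibitem{BC} A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J. Comput.} 11, 1982.

\bibitem{BD} A.~Brandt and B.~Diskin. Multigrid solvers on decomposed domains. \emph{Contemp. Math.} 157, 1994.

\bibitem{BGP} M.-O. Bristeau, R.~Glowinski and J.~P\'eriaux. Controllability methods for the computation of time-periodic solutions; application to scattering. \emph{J. Comput. Phys.} 147, 1998.

\bibitem{Csanky} L.~Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.} 5, 1976.

\bibitem{EY} B.~Engquist and L.~Ying. Sweeping preconditioner for the Helmholtz equation: moving perfectly matched layers. \emph{Multiscale Model. Simul.} 9, 2011.

\bibitem{EVO} Y.~A. Erlangga, C.~Vuik and C.~W. Oosterlee. On a class of preconditioners for solving the Helmholtz equation. \emph{Appl. Numer. Math.} 50, 2004.

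\bibitem{George} A.~George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.} 10, 1973.

\bibitem{INPVW} T.~Imai, K.~Nakagawa, A.~Pavan, N.~V. Vinodchandran and O.~Watanabe. An $O(n^{1/2+\epsilon})$-space and polynomial-time algorithm for directed planar reachability. In \emph{Proc. CCC}, 2013.

\bibitem{KLMMS} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco and A.~Sidford. Single pass spectral sparsification in dynamic streams. \emph{SIAM J. Comput.} 46, 2017.

\bibitem{Kelner} J.~A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

\bibitem{LSW} D.~Lafontaine, E.~A. Spence and J.~Wunsch. For most frequencies, strong trapping has a weak effect in frequency-domain scattering. \emph{Comm. Pure Appl. Math.} 74, 2021.

\bibitem{LNY} Y.~Liu, H.-A. Nguyen and J.~Yang. Numerical linear algebra in linear space. arXiv:2507.02433, 2025.

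\bibitem{Rotem} A.~Rotem. Efficient domain decomposition for the Helmholtz equation on GPUs. arXiv:2606.21695, 2026.

\bibitem{Stein} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.

\bibitem{Stolk} C.~C. Stolk. A time-domain preconditioner for the Helmholtz equation. \emph{SIAM J. Sci. Comput.} 43, 2021. arXiv:2006.16861.

\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Let $P(s)=1/(1+s^2)$. The matrix $K$ is a convolution, $K_{xy}=K(x-y)$, with
\[
  K(x)=\frac1N\sum_\xi k(\xi)e^{ix\cdot\xi},\qquad k(\xi)=nP\big(n(p(\xi)-E)\big).
\]
The sum is over the $N$ frequencies in $(2\pi/n)\ZZ^d$ modulo $2\pi$. We represent $x$ by a point of $[-n/2,n/2]^d$.

We first bound a full row from below. For at least $cn^{d-1}$ choices of $(\xi_2,\dots,\xi_d)$, the corresponding terms of $p$ add up to at most $E/2$. For each such choice the equation $p=E$ has a real solution $\xi_1$. At the nearest grid frequency $|p-E|\le2\pi/n$, so that $k\ge n/(1+4\pi^2)$. By Parseval's identity,
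\begin{equation}\label{eq:rowlower}
  \sum_xK(x)^2\ge c'n .
\end{equation}

Next we derive a pointwise bound. Choose $\chi\in C_c^\infty((0,2))$ with $0\le\chi\le1$ and $\chi=1$ near $E$. Write $K=K_1+K_2$, where $K_1$ has the symbol $k_1=\chi(p)k$. The symbol of $K_2$ is $O(1/n)$, and hence $\sum_x|K_2(x)|^2\le Cn^{-2}$.

For $s\in\operatorname{supp}\chi$, the level set $\{p=s\}$ lies in the region where all $|\xi_a|<\pi/2$, and it does not contain $0$. On it the gradient of $p$ is nonzero and the Hessian is positive definite. So it is a smooth compact hypersurface with nonvanishing Gaussian curvature. The Fourier transform of a smooth density on such a surface is $O((1+|x|)^{-(d-1)/2})$, uniformly over a compact smooth family of surfaces and densities \cite[Ch.~VIII, \S3]{Stein}.

All derivatives $P^{(l)}$, $l\ge0$, are integrable. By the coarea formula, the same bound therefore holds, uniformly in $n$, for the Fourier coefficients of
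\[
  a(\xi)\,nP^{(l)}\big(n(p(\xi)-E)\big),
\]
where $a$ is a fixed smooth function supported in $p^{-1}(\operatorname{supp}\chi)$. The function $(1-n^{-2}\sum_a\partial_{\xi_a}^2)^dk_1$ is a finite linear combination of such functions, with coefficients bounded in $n$. So the Fourier coefficients of $k_1$ satisfy
\[
  |\widehat k_1(x)|\le C(1+|x|)^{-(d-1)/2}(1+|x|^2/n^2)^{-d},\qquad x\in\ZZ^d .
\]
Since $k_1$ is even, $K_1(x)=\sum_{z\in\ZZ^d}\widehat k_1(x+nz)$. It follows that
\[
  |K_1(x)|\le C(1+|x|)^{-(d-1)/2}.
\]

The sum of $(1+|x|)^{1-d}$ over any set of at most $\gamma N$ lattice points is at most $C\gamma^{1/d}n$. The sum of $K(x)^2$ over such a set is thus at most $C\gamma^{1/d}n+Cn^{-2}$. For small $\gamma$ and large $n$ this is at most $c'n/2$. Together with \eqref{eq:rowlower}, this proves the row estimate with $c_1=c'/2$. Finally,
\[
  \|H^{-1}\|_{\rm Fro}^2=\sum_\xi\frac1{(p(\xi)-E)^2+n^{-2}}=nNK(0)\le C_2nN .
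\]
This completes the proof. \qed

\end{document}
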